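# Being Robust (without Knowing the Covariance) at Every Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a sub-gaussian distribution on $\mathbb R^d$ can be estimated efficiently to the optimal error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ from $\widetilde O(d/\varepsilon^2)$ samples, an $\varepsilon$-fraction of them corrupted, provided that the covariance is known. We remove this assumption and determine the resulting trade-off between error, sample size and running time. Our algorithm covers every error from $\sqrt\varepsilon$ down to the optimum and running times from polynomial to exponential. A lower bound for low-degree polynomials nearly matches it throughout. In particular, for any $\gamma\in(0,1]$, the optimal error is attainable from $\widetilde O(d^{1+\gamma}/\varepsilon^2)$ samples in time $\exp(\widetilde O(d^{1-5\gamma/\log(1/\varepsilon)}))$. The same analysis gives a three-way trade-off for certifying the distortion of a random subspace, which was asked for by Diakonikolas, Hopkins, Pensia and Tiegel.

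## 1 Introduction

Since the work of Tukey and Huber, statisticians have sought estimators that survive the corruption of a small fraction of the data. Efficient high-dimensional estimators of this kind first appeared in [DKK+16, LRV16]. Soon afterwards, Diakonikolas, Kamath, Kane, Li, Moitra and Stewart [DKK+17] showed that a spectral filter is also nearly sample-optimal. Their main theorem estimates the mean of a sub-gaussian distribution *with identity covariance* to error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ from $\widetilde O(d/\varepsilon^2)$ samples.

Someone who does not know the mean rarely knows the covariance. Without that knowledge, the guarantee of [DKK+17] drops to $O(\sqrt\varepsilon)$. The obstacle is computational, since a search over exponentially many directions still attains the optimal error with the optimal number of samples. This raises the question:

> Given a time budget and a target error, how many samples are needed to robustly estimate a sub-gaussian mean when the covariance is unknown?

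### 1.1 Robustness without a Known Covariance

The sum-of-squares estimators of [HL18, KSS18] achieve error $O_k(\varepsilon^{1-1/(2k)})$ when the moments of order $2k$ are certifiably bounded. Diakonikolas, Hopkins, Pensia and Tiegel [DHPT24a] proved that all sub-gaussian distributions have this property. This route needs about $d^k$ samples, *however much time is allowed*. Indeed, in the direction of one sample, the empirical $2k$-th moment of $n$ Gaussian points is at least about $d^k/n$. Statistical query lower bounds indicate that $d^{\Omega(k)}$ samples are necessary in polynomial time [DKK+22].

The closest earlier work is [DHPT24b], which certifies sparse singular values instead of moments. Its bound corresponds to mean error $\varepsilon^{3/4}(1+d^2/n)^{1/8}$. It is obtained in polynomial time up to a small power of $d$, and in quasi-polynomial time without that loss. Separately, Guruswami, Hsieh and Raghavendra [GHR24] use subexponential time to certify constant distortion for random subspaces of larger dimension. Finding a full trade-off between dimension, distortion and time is posed as an open problem in [DHPT24b, Section 1.2.2].

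### 1.2 Our Results

Our first contribution is a filter with a parameter $\ell$ that exchanges time for samples. For fixed $k$, it runs in time $n^{O(\ell)}$ and achieves any error $\delta$ between $\varepsilon^{1-1/(2k)}$ and $\varepsilon^{1-1/(2k-2)}$, up to a constant, from

$$\widetilde O\left(\frac d{\delta^2}+\frac{d^k\,\varepsilon^{4k-2}}{\ell^{k-1}\,\delta^{4k}}\right)$$

samples. Here $k\le\ell\le d\varepsilon^4/\delta^4$, and at the top of this range only the unavoidable term $d/\delta^2$ remains. For example, for fixed $\varepsilon$, error $O(\varepsilon^{3/4})$ takes $\widetilde O(d^{3/2})$ samples and time $2^{\widetilde O(\sqrt d)}$. Our constants are uniform in $k$, so the result extends all the way to the error of [DKK+17].

Our second contribution is a lower bound showing that polynomials of degree proportional to $\ell$ need this many samples. It gives evidence that the covariance assumption cannot be dropped more cheaply. When the covariance *is* known, the filter of [DKK+17] is of course faster than ours.

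Finally, we obtain the trade-off for distortion asked for in [DHPT24b].

## 2 Formal Framework

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\widetilde O$ hides powers of $\log(d/\varepsilon)$. A random vector $X$ with mean $\mu$ is *sub-gaussian* if $\mathbb E e^{\langle x,X-\mu\rangle}\le e^{\nu\|x\|^2/2}$ for all $x$, where $\nu=O(1)$. The positive constants $C,c$ depend only on $\nu$ and may change from line to line.

**Robust Estimation.** We use the model of [DKK+17].

**Definition 2.1.** An *$\varepsilon$-corrupted sample* $X_1,\dots,X_n$ from $P$ is obtained by drawing $Z_1,\dots,Z_n$ independently from $P$ and letting an adversary who sees them replace some by arbitrary points. The number replaced has marginal law $\mathrm{Bin}(n,\varepsilon)$.

Put $m=\lceil2\varepsilon n\rceil$. Our algorithm needs only that at most $m$ points are replaced, so it also handles an adversary with a fixed budget.

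**Pseudo-expectations.** A *pseudo-expectation of degree $D$* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $D$ in $(w,v)\in\mathbb R^n\times\mathbb R^d$. It satisfies $\widetilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of

$$w_i^2-w_i,\qquad \sum_iw_i-m,\qquad \|v\|^2-1.$$

Optimizing over such functionals is a bounded semidefinite program of size $(n+d)^{O(D)}$. As is customary, we suppress numerical precision.

**Fact 2.2.** Let $\theta$ be a unit vector, and let $f$ be a polynomial of degree at most $D-4$ that is nonnegative on $[-1,1]$. Then $0\le\widetilde{\mathbb E}[w_if(\langle\theta,v\rangle)]\le\widetilde{\mathbb E}f(\langle\theta,v\rangle)$.

Indeed, the Markov–Lukács theorem writes $f(u)=f_0(u)+(1-u^2)f_1(u)$, where $f_0,f_1$ are sums of squares and both terms have degree at most $\deg f+1$. Modulo the constraints, $w_i$, $1-w_i$ and $1-\langle\theta,v\rangle^2$ are sums of squares. We also use that polynomials in $v$ that agree on the sphere differ by a multiple of $\|v\|^2-1$.

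## 3 Nearly Sample-Optimal Robust Learning at Every Running Time

We describe the target error $\delta$ by an integer $k\ge2$ and a real number $r$ satisfying

$$\varepsilon\le e^{-5k},\qquad \varepsilon^{-1/(2k)}\le r\le\varepsilon^{-1/(2k-2)},\qquad\delta=\varepsilon r\sqrt k.\tag{1}$$

For $\varepsilon\le e^{-10}$, every $\delta$ between $C\varepsilon\sqrt{\log(1/\varepsilon)}$ and $\sqrt\varepsilon$ has this form: take the least $k\ge2$ with $\sqrt k\,\varepsilon^{1-1/(2k)}\le\delta$. Define

$$N(\ell)=\frac{\ell}{\varepsilon^2}\,\max\Big\{1,\frac d{\ell r^4}\Big\}^k.$$

**Theorem 3.1.** *Assume (1), and let $\ell\ge k$ be an integer and $\tau\in(0,1)$. Let $P$ be a sub-gaussian distribution on $\mathbb R^d$ with unknown mean $\mu$ and unknown covariance $\Sigma$. Given an $\varepsilon$-corrupted sample of size*

$$n\ge C\left(\frac{d+\log(1/\tau)}{\delta^2}+N(\ell)\log^2n\right),$$

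*Algorithm 1 runs in time $n^{O(k\ell)}$ and, with probability at least $1-\tau$, returns $\widehat\mu,\widehat\Sigma$ with*

$$\|\widehat\mu-\mu\|\le C\delta,\qquad\|\widehat\Sigma-\Sigma\|\le C\delta^2/\varepsilon.$$

Take $k=\lfloor\frac15\log(1/\varepsilon)\rfloor$, $r=\varepsilon^{-1/(2k)}=\Theta(1)$ and $\ell=\max\{k,\lceil d^{1-\gamma/(k-1)}\rceil\}$. This gives the error of [DKK+17, Theorem 3.1] without its covariance hypothesis.

**Corollary 3.2.** *For $\varepsilon\le e^{-10}$ and $\gamma\in(0,1]$, any sub-gaussian mean can be estimated to error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$, with probability $9/10$, from $\widetilde O(d^{1+\gamma}/\varepsilon^2)$ $\varepsilon$-corrupted samples in time $\exp(\widetilde O(d^{1-5\gamma/\log(1/\varepsilon)}))$.*

The same function $N(\ell)$ appears in the lower bound.

**Theorem 3.3.** *Assume (1), $0<\ell\le d/r^4$ and $n\le N(\ell)$. There are sub-gaussian distributions $P_v$ and noise distributions $B_v$, indexed by unit vectors, such that:*

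1. *Each $P_v$ has mean of norm at least $\delta/45$ and covariance within $O(\delta^2/\varepsilon)$ of $I$.*
2. *Let $H_0$ be $\mathcal N(0,I)^{\otimes n}$, and let $H_1$ be $((1-\varepsilon)P_v+\varepsilon B_v)^{\otimes n}$ for a uniformly random $v$. Every polynomial $f$ of degree at most $c\ell$ satisfies*
$$|\mathbb E_{H_1}f-\mathbb E_{H_0}f|\le\tfrac1{10}\sqrt{\mathrm{Var}_{H_0}f}.$$

An estimator with error below $\delta/90$ distinguishes $H_0$ from $H_1$. Degree $\ell$ is the usual proxy for time $\exp(\widetilde\Theta(\ell))$, and in this sense Theorem 3.1 is optimal up to logarithmic factors in the sample size and in the exponent of the running time. This is a bound for a restricted model only; low-degree predictions can fail for general algorithms [JV26].

The *distortion* of a subspace of $\mathbb R^n$ is the maximum of $\sqrt n\|x\|/\|x\|_1$ over its nonzero vectors.

**Corollary 3.4.** *Let $2\le\ell\le d\le cn/\log^2n$. With high probability, one can certify in time $n^{O(\ell)}$ that the column span of an $n\times d$ standard Gaussian matrix has distortion $O\big(1+(d^2\log^2n/(n\ell))^{1/4}\big)$.*

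We now describe the main ingredient. The filter needs a certificate that no $m$ clean samples have a large second moment in a common direction. Empirical moments fail because a direction can align with a few samples. We therefore replace $\langle v,x\rangle$ by a polynomial of degree $O(\ell)$ that is damped above $\sqrt{d/\ell}$ and is represented by a contraction on symmetric tensors.

Damping gives the right dependence on $d$ and $\ell$, but not on $\delta$. For that, we split each Gaussian sample into $k$ independent pieces, damp $k-1$ of them, and apply Cauchy–Schwarz to the last. What remains is a sum of $d$ independent tensor squares of a Gaussian matrix series. The row and column variances of this series are very different, and we pay mainly for their geometric mean.

Several tools are borrowed.

- The sparse singular value relaxation is from [DHPT24b], and the passage from Gaussian to sub-gaussian data is from [DHPT24a, DHPT24b].
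- Trading time for signal on symmetric tensors, with a Cauchy–Schwarz step for odd orders, comes from tensor PCA [HSS15, WEM19, Has20].
- The splitting is Gaussian cloning [BBH18], and our matrix moment estimate follows Buchholz [Buc01].
- The lower bound adapts the hidden-direction constructions of [DKS17, DKK+22] and the low-degree calculations of [MW21, DH22].

## 4 Filtering

For $x=(x_1,\dots,x_n)$, define

$$V(x)=\max_{\widetilde{\mathbb E}}\ \widetilde{\mathbb E}\sum_iw_i\langle v,x_i\rangle^2,$$

where the maximum is over pseudo-expectations of degree $20k\ell$. The objective equals $\sum_ix_i^TM_ix_i$, where $M_i=\widetilde{\mathbb E}[w_ivv^T]$. These matrices satisfy $0\preceq M_i\preceq I$ and $\sum_i\operatorname{tr}M_i=m$. Hence $\sqrt V$ is a seminorm on $\mathbb R^{nd}$ bounded by the Euclidean norm.

Evaluation at a feasible point $(w,v)$ is a pseudo-expectation. So for $b\in[0,1]^n$ with $\sum_ib_i\le m$,

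$$\Big\|\sum_ib_ix_ix_i^T\Big\|\le V(x),\qquad\Big\|\sum_ib_ix_i\Big\|\le\sqrt{mV(x)}.\tag{2}$$

Our algorithm is the standard weighted filter, with $V$ in place of the top eigenvalue. Let $\Gamma=C_0kmr^2$ for a large constant $C_0$.

> **Algorithm 1.** Start with $q_1=\dots=q_n=1$ and repeat:
>
> 1. Set $\widehat\mu=\sum_iq_iX_i/\sum_iq_i$.
> 2. Solve the program for $U=V\big((\sqrt{q_i}(X_i-\widehat\mu))_i\big)$, obtaining scores $s_i=(X_i-\widehat\mu)^TM_i(X_i-\widehat\mu)$ with $U':=\sum_iq_is_i\ge U/2$.
> 3. If $U'\le10\Gamma$, return $\widehat\mu$ and $\widehat\Sigma=\frac1n\sum_iq_i(X_i-\widehat\mu)(X_i-\widehat\mu)^T$.
> 4. Replace each $q_i$ by $q_i(1-s_i/\max_{j:q_j>0}s_j)$. Stop with failure if all weights vanish.

Each nonfinal round sets a positive weight to zero, so there are at most $n$ rounds.

## A Omitted Details from Section 3

### A.1 Robust Mean Estimation: Proof of Theorem 3.1

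**Definition A.1.** The clean sample $Z_1,\dots,Z_n$ is *good* if, with $x_i=Z_i-\mu$:

1. $\|\sum_ix_i\|\le\sqrt{m\Gamma}$;
2. $\|\sum_ix_ix_i^T-n\Sigma\|\le\Gamma$;
3. $V(x)\le\Gamma$.

The third condition is the difficult one. We establish it in Section A.2.

**Proposition A.2.** *Assume (1), $\ell\ge k$, $n\ge3$ and $n\ge3N(\ell)\log^2n$. If $x_1,\dots,x_n$ are independent, centered and sub-gaussian, then $V(x)\le C(kmr^2+\log(2/\tau))$ with probability at least $1-\tau$.*

*Proof of Theorem 3.1.* By (1), $\varepsilon\le\delta\le\sqrt{2\varepsilon}$. Also $\Gamma=\Theta(C_0n\delta^2/\varepsilon)$ and $\sqrt{m\Gamma}=\Theta(\sqrt{C_0}\,n\delta)$.

Standard sub-gaussian concentration [Ver18] bounds the left sides of conditions 1 and 2 by $Cn\delta$. Proposition A.2 gives condition 3, since $\log(2/\tau)\le n\delta^2\le kmr^2$. The Chernoff bound shows that the set $E$ of corrupted indices has size at most $m$. All these events hold together with probability at least $1-\tau$, and we condition on them.

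We show by induction that $\sum_{i\notin E}(1-q_i)\le\sum_{i\in E}(1-q_i)$. When this holds, both sides are at most $m$, and $\sum_{i\notin E}q_i\ge n-2m\ge n/2$. By the definition of $\widehat\mu$,

$$\Big(\sum_{i\notin E}q_i\Big)(\widehat\mu-\mu)=\sum_ix_i-\sum_{i\in E}x_i-\sum_{i\notin E}(1-q_i)x_i+\sum_{i\in E}q_i(X_i-\widehat\mu).$$

By goodness and (2), each of the first three terms has norm at most $\sqrt{m\Gamma}$, and the last has norm at most $\sqrt{mU}$. Therefore

$$\|\widehat\mu-\mu\|\le\frac8n\sqrt{m\max\{\Gamma,U\}}.\tag{3}$$

**Case of a large value.** If $U'>10\Gamma$, then

$$\sum_{i\notin E}q_is_i\le2V(x)+2m\|\widehat\mu-\mu\|^2\le\frac{U'}5+256\Big(\frac mn\Big)^2U'<\frac{U'}2.$$

So Step 4 removes more weight from $E$ than from its complement, and the induction continues.

**Case of a small value.** If $U'\le10\Gamma$, then $U\le20\Gamma$, and (3) gives $\|\widehat\mu-\mu\|\le C\delta$.

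Next, $n\widehat\Sigma$ is obtained from $\sum_i(Z_i-\widehat\mu)(Z_i-\widehat\mu)^T$ by removing total weight at most $2m$ and adding the weighted outliers. By (2), these changes have norm $O(\Gamma+m\delta^2+U)$. Conditions 1 and 2 now give $\|n\widehat\Sigma-n\Sigma\|=O(\Gamma+n\delta^2)=O(n\delta^2/\varepsilon)$.

The running time follows since $d\le n$. ∎

### A.2 Proof of Proposition A.2

Appending zero coordinates to the data cannot decrease $V$. If $d<\ell r^4$, we increase $d$ to $\lceil\ell r^4\rceil$ in this way. This multiplies $N(\ell)$ by at most $(1+1/k)^k<3$. Put

$$L=d/\ell,\qquad\lambda=\log n,\qquad\kappa=\varepsilon r^{2k}.$$

We may thus assume

$$L\ge r^4,\qquad r^2\ge e^5,\qquad1\le\kappa\le r^2,\qquad\lambda^2\ell L^k\le n\kappa^2.\tag{4}$$

These conditions imply

$$\lambda\ell L^{k-1}\le n,\qquad n\kappa\le mr^{2k},\qquad\ell L^j\le\varepsilon^2nr^{4j}\quad(1\le j\le k).\tag{5}$$

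Since $\varepsilon r^2\le1$, the case $j=1$ gives $d\le n$ and $d\le mr^2$.

Let $\theta_1,\dots,\theta_n$ be independent uniform unit vectors, and set

$$y_i=\sqrt{d/k}\,\langle\theta_i,v\rangle,\qquad Y=\sum_iw_iy_i^2.$$

**Lemma A.3.** *With probability at least $3/4$, every pseudo-expectation of degree $20k\ell$ satisfies $\widetilde{\mathbb E}Y\le Cmr^2$.*

We first deduce the proposition, using the tail form of Talagrand's comparison theorem.

**Fact A.4** ([Ver18, Sections 8.5–8.6]). Let $\|\cdot\|_*$ be a seminorm bounded by the Euclidean norm, let $x$ be centered and sub-gaussian, and let $g$ be standard Gaussian. With probability at least $1-\tau$, $\|x\|_*\le C(\mathbb E\|g\|_*+\sqrt{\log(2/\tau)})$.

*Proof of Proposition A.2.* Write independent standard Gaussians as $g_i=\|g_i\|\theta_i$. Then

$$V(g)\le4k\max_{\widetilde{\mathbb E}}\widetilde{\mathbb E}Y+\sum_i(\|g_i\|^2-4d)_+.$$

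Each term of the last sum has mean at most $4e^{-d}\,\mathbb Ee^{\|g_i\|^2/4}\le4e^{-d/2}\le4\varepsilon$, because $d\ge k\varepsilon^{-2/k}\ge2\log(1/\varepsilon)$. By Lemma A.3, the median of $V(g)$ is at most $Ckmr^2$.

Since $\sqrt V$ is 1-Lipschitz, Gaussian concentration gives $\mathbb E\sqrt{V(g)}\le C\sqrt{kmr^2}$. Apply Fact A.4 to the sub-gaussian vector $(x_1,\dots,x_n)\in\mathbb R^{nd}$. ∎

#### A.2.1 Useful Structural Lemmas

All our matrix concentration comes from one inequality.

**Fact A.5.** If $R_i$ are independent random symmetric matrices of dimension $D$ with $\mathbb Ee^{\|R_i\|}<\infty$, then

$$\mathbb E\,\lambda_{\max}\Big(\sum_iR_i-\sum_i(\mathbb Ee^{R_i}-I)\Big)\le\log D.$$

This follows from $\mathbb E\operatorname{tr}\exp(\sum_iR_i-\sum_i\log\mathbb Ee^{R_i})\le D$ [Tro12, Corollary 3.3, iterated], Jensen's inequality, and $\log B\preceq B-I$.

**Symmetric tensors.** The space $\mathrm{Sym}^\ell(\mathbb R^d)$ has dimension at most $d^\ell$. Given a unit vector $\theta$, choose orthonormal coordinates whose first axis is $\theta$. There is an orthonormal basis $b_\alpha$, indexed by multi-indices with $|\alpha|=\ell$, in which $v^{\otimes\ell}=\sum_\alpha\binom\ell\alpha^{1/2}v^\alpha b_\alpha$. Define

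$$N_\theta b_\alpha=\alpha_1b_\alpha,\qquad A_\theta b_\alpha=\sqrt{\alpha_1}\,b_{\alpha-e_1},\qquad T_\theta b_\alpha=\mathbf 1[\alpha_1=1]\,b_{\alpha-e_1}.$$

The last two operators map into $\mathrm{Sym}^{\ell-1}(\mathbb R^d)$. Directly from the definitions,

$$A_\theta v^{\otimes\ell}=\sqrt\ell\,\langle\theta,v\rangle v^{\otimes(\ell-1)},\qquad A_\theta^TA_\theta=N_\theta,\qquad A_\theta A_\theta^T=I+N_\theta,$$

and also $\|T_\theta\|\le1$ and $T_\theta^TT_\theta\preceq N_\theta$.

The operator $N_\theta$ is the sum of $\theta\theta^T$ acting on each tensor factor. Hence $\sum_iN_{e_i}=\ell I$ on $\mathrm{Sym}^\ell$, and $\mathbb EN_\theta=I/L$ for uniform $\theta$.

For $|y|\le\sqrt d$, let

$$\chi(y)=y(1-y^2/d)^{\ell-1}.$$

For unit $v$,

$$\langle v^{\otimes(\ell-1)},T_\theta v^{\otimes\ell}\rangle=L^{-1/2}\chi(\sqrt d\,\langle\theta,v\rangle).\tag{6}$$

Thus $\chi(y)^2\le\min\{y^2,L\}$. Moreover, $|\chi'|\le2$ and $y\chi(y)\ge0$. If $y^2\le L$, then $y^2\le8\chi(y)^2$, because $(1-1/\ell)^{\ell-1}\ge1/e$.

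The first lemma certifies truncated moments.

**Lemma A.6.** *For $1\le j\le k$, there are a polynomial $F_j$ of degree at most $2\ell$ and a random variable $W_j\ge0$, determined by the $\theta_i$, such that:*

1. *$F_j(y)\ge y^2\min\{y^2,L\}^{j-1}$ for $|y|\le\sqrt{d/k}$;*
2. *$\widetilde{\mathbb E}\sum_iw_iF_j(y_i)\le W_j$ for every pseudo-expectation of degree at least $2\ell+4$;*
3. *$\mathbb EW_j\le2\cdot22^jn+4^j\lambda\ell L^j$.*

*Proof.* Let $h(t)=t\,\mathbf 1[t\ge j]$, $u=y\sqrt{k/d}$ and $J\sim\mathrm{Bin}(\ell,u^2)$. Define

$$F_j(y)=(4L)^j\,\mathbb Eh(J)=(4L)^j\,\ell u^2\Pr[\mathrm{Bin}(\ell-1,u^2)\ge j-1].$$

Among $\ell-1$ trials we can form $j-1$ disjoint groups of size $\lfloor\ell/k\rfloor\ge\ell/(2k)$. Each group contains a success with probability at least $1-e^{-y^2/(2L)}\ge\min\{y^2,L\}/(4L)$. Since $\ell u^2\ge y^2/L$, part 1 follows.

For unit $v$ and $u=\langle\theta,v\rangle$, every function $f$ satisfies $\langle v^{\otimes\ell},f(N_\theta)v^{\otimes\ell}\rangle=\mathbb Ef(J)$. Put $R_i=h(N_{\theta_i})$ and $B=\mathbb Ee^{R_i}-I$. By rotation invariance, $\langle v^{\otimes\ell},Bv^{\otimes\ell}\rangle$ equals a constant $b$ on the sphere. Averaging over $\theta$,

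$$\Pr[J=t]\le\binom\ell t\frac{(2t-1)!!}{d^t}\le(2/L)^t,$$

so $b\le\sum_{t\ge j}(2e/L)^t\le2(2e/L)^j$.

Let $\omega=\lambda_{\max}(\sum_iR_i-nB)$ and $W_j=(4L)^j(\omega+nb)$. On the sphere,

$$W_j-\sum_iF_j(y_i)=(4L)^j\Big\langle v^{\otimes\ell},\Big(\omega I+nB-\sum_iR_i\Big)v^{\otimes\ell}\Big\rangle,$$

and the right side is a sum of squares. With Fact 2.2, this proves part 2 and $W_j\ge0$. Fact A.5 gives $\mathbb E\omega\le\ell\lambda$, which proves part 3. ∎

The next lemma exploits unequal row and column variances.

**Lemma A.7.** *Let $K_1,\dots,K_n$ be $D_1\times D_2$ matrices with $\|\sum_iK_iK_i^T\|\le\ell$ and $\|\sum_iK_i^TK_i\|\le\sigma^2$, where $\ell\le\sigma^2$. Let $G_1,\dots,G_d$ be independent copies of $G=\sum_i\gamma_iK_i$, with $\gamma_i$ independent standard Gaussians. Then, with $\Lambda=\log(2D_1D_2)$,*

$$\mathbb E\Big\|\sum_{\alpha=1}^d\Big(G_\alpha\otimes G_\alpha^T-\sum_iK_i\otimes K_i^T\Big)\Big\|\le C\big(\sigma\sqrt{d\ell\Lambda}+\sigma^2\Lambda\big).$$

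*Proof.* We first show that for $q\ge1$,

$$\|\mathbb E(GG^T)^q\|\le(2q-1)!!\,\ell\sigma^{2q-2},\qquad\|\mathbb E(G^TG)^q\|\le(2q-1)!!\,\sigma^{2q}.\tag{7}$$

By Wick's formula, $\mathbb E(GG^T)^q$ is a sum over $(2q-1)!!$ pairings. Each pairing contributes $\sum K_{i_1}K_{i_2}^T\cdots K_{i_{2q}}^T$, with paired indices equal.

Give each pair an auxiliary copy of $\mathbb R^n$. Replace a factor $B_i\in\{K_i,K_i^T\}$ by $\sum_iB_i\otimes e_i^T$ if it is the left member of its pair, and by $\sum_iB_i\otimes e_i$ if it is the right member. Let these operators act as the identity on the other auxiliary spaces. Their product is the contribution of the pairing.

The squared norms of these operators are $\|\sum_iB_iB_i^T\|$ and $\|\sum_iB_i^TB_i\|$, respectively. So each has norm at most $\sigma$, and the first and last have norm at most $\sqrt\ell$. This proves the first bound in (7), and the second follows in the same way.

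Let $G'$ be an independent copy of $G$, and put $G^\pm=(G\pm G')/\sqrt2$. These are again independent copies, and

$$G\otimes G^T-G'\otimes G'^T=G^+\otimes(G^-)^T+G^-\otimes(G^+)^T.$$

By Jensen's inequality, the expectation in the lemma is therefore at most $2\,\mathbb E\|\sum_\alpha G_\alpha\otimes G_\alpha'^T\|$.

Let $S=G\otimes G'^T$ and $R=\begin{pmatrix}0&S\\S^T&0\end{pmatrix}$. The odd moments of $R$ vanish. By independence and (7), $\|\mathbb ER^{2q}\|\le(2q)!\,\ell\sigma^{4q-2}$. Hence $\mathbb Ee^{tR}-I\preceq2t^2\ell\sigma^2I$ for $0<t\le1/(2\sigma^2)$.

The proof of Fact A.5 applies to $tR$, since it has a finite mean and $\mathbb E\operatorname{tr}e^{\pm tR}$ is finite. We obtain

$$\mathbb E\Big\|\sum_\alpha G_\alpha\otimes G_\alpha'^T\Big\|\le\Lambda/t+2td\ell\sigma^2.$$

Choose $t=\min\{1/(2\sigma^2),\sqrt{\Lambda/(d\ell\sigma^2)}\}$. ∎

#### A.2.2 Splitting the Samples

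Let $g_i^{(1)},\dots,g_i^{(k)}$, for $1\le i\le n$, be independent standard Gaussian vectors in $\mathbb R^d$. We realize $\theta_i$ as the direction of $\sum_jg_i^{(j)}$. Let $\theta_i^{(j)}$ be the direction of $g_i^{(j)}$, and define

$$\phi_i=\prod_{j=1}^{k-1}\chi\big(\sqrt d\,\langle\theta_i^{(j)},v\rangle\big).$$

The following inequality is the center of the proof.

**Lemma A.8.** *There is a random variable $\beta\ge0$ with $\mathbb E\beta\le Ck^2n(\kappa+\lambda)$ such that the polynomial*

$$\|a\|^{4\ell-4}\Big(\beta\|a\|^2+d\sum_ia_i^2\phi_i^2-\Big\|\sum_ia_i\phi_i\,g_i^{(k)}\Big\|^2\Big)$$

*in $(a,v)\in\mathbb R^n\times\mathbb R^d$ is a sum of squares modulo $\|v\|^2-1$. The identity has degree at most $4\ell$ in $a$ and at most $4k\ell$ in $v$.*

*Proof.* Let $p=L^{1-k}$ and $T_i=\bigotimes_{j<k}T_{\theta_i^{(j)}}$. Then $\|T_i\|\le1$, and $\mathbb ET_i^TT_i\preceq pI$ by independence.

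Let $K_i=A_{e_i}^T\otimes T_i$, where $A_{e_i}$ acts on $\mathrm{Sym}^\ell(\mathbb R^n)$. Put $\sigma^2=\ell+\|\sum_iT_i^TT_i\|$. Then

$$\sum_iK_iK_i^T=\sum_iN_{e_i}\otimes T_iT_i^T\preceq\ell I,\qquad\sum_iK_i^TK_i=\sum_i(I+N_{e_i})\otimes T_i^TT_i\preceq\sigma^2I.$$

Both dimensions of $K_i$ are at most $n^{k\ell}$. Since $e^R-I\preceq2R$ for $0\preceq R\preceq I$, Fact A.5 and (5) give

$$\mathbb E\sigma^2\le\ell+2np+k\ell\lambda\le3knp.$$

Let $M$ be the matrix in Lemma A.7, formed with $G_\alpha=\sum_i(g_i^{(k)})_\alpha K_i$, and set $\beta=\|M\|/(\ell p)$. The vectors $g_i^{(k)}$ are independent of the matrices $K_i$. Applying that lemma conditionally on the $K_i$, and then (4), gives

$$\mathbb E\beta\le C\big(k\sqrt{\lambda n\ell L^k}+k^2\lambda n\big)\le Ck^2n(\kappa+\lambda).$$

Now define

$$\xi=a^{\otimes(\ell-1)}\otimes(v^{\otimes\ell})^{\otimes(k-1)},\qquad\zeta=a^{\otimes\ell}\otimes(v^{\otimes(\ell-1)})^{\otimes(k-1)}.$$

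Modulo $\|v\|^2-1$, equation (6) gives $\langle\zeta,K_i\xi\rangle=\sqrt{\ell p}\,\|a\|^{2\ell-2}a_i\phi_i$. Consequently,

$$\langle\zeta\otimes\xi,M(\xi\otimes\zeta)\rangle=\ell p\,\|a\|^{4\ell-4}\Big(\Big\|\sum_ia_i\phi_ig_i^{(k)}\Big\|^2-d\sum_ia_i^2\phi_i^2\Big).$$

Both $\zeta\otimes\xi$ and $\xi\otimes\zeta$ have squared norm $\|a\|^{4\ell-2}$. Substitute them for $x$ and $x'$ in the nonnegative quadratic form $\frac12\|M\|(\|x\|^2+\|x'\|^2)-\langle x,Mx'\rangle$. ∎

We next average over the splitting. Given $\theta_i$, the conditional expectations of $\phi_i\langle g_i^{(k)},v\rangle$ and $\phi_i^2$ are polynomials in $v$ that are invariant under orthogonal maps fixing $\theta_i$. So on the sphere they have the form

$$\mathbb E[\phi_i\langle g_i^{(k)},v\rangle\mid\theta_i]=\Phi(y_i),\qquad\mathbb E[\phi_i^2\mid\theta_i]=\Psi(y_i),$$

for fixed univariate polynomials of degree at most $4k\ell$. Let $\iota\in\{0,1\}$ be such that $k+\iota$ is even.

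**Lemma A.9.** *If $r\ge2^k$, then for $|y|\le\sqrt{d/k}$,*

$$y^\iota\Phi(y)\ge\tfrac12\chi(y)^{k+\iota}-C^kr^{k-1}(r+|y|)^{1+\iota},\tag{8}$$

$$y^{2\iota}\Psi(y)\le C^k\big(F_{k-1+\iota}(y)+r^{2k-2}y^{2\iota}\big).\tag{9}$$

*Proof.* Drop the index $i$, condition on $\theta$, and fix a unit vector $v$. Let $g=k^{-1/2}\sum_jg^{(j)}$. Then $g^{(j)}-g/\sqrt k$ is independent of $g$ and has law $\mathcal N(0,(1-1/k)I)$. We have

$$\langle g^{(j)},v\rangle-y=\frac{\|g\|-\sqrt d}{\sqrt k}\langle\theta,v\rangle+\langle g^{(j)}-g/\sqrt k,v\rangle,$$

$$\big|\sqrt d\,\langle\theta^{(j)},v\rangle-\langle g^{(j)},v\rangle\big|\le\big|\|g^{(j)}\|-\sqrt d\big|.$$

By rotation invariance, $\|g\|$ and $\|g^{(j)}\|$ are each independent of $\theta$. Each is within $C\sqrt k$ of $\sqrt d$ in $L^{2k}$. Put $t=\chi(y)$. Since $\chi$ is 2-Lipschitz, all the variables

$$\langle g^{(k)},v\rangle-y\qquad\text{and}\qquad\chi(\sqrt d\,\langle\theta^{(j)},v\rangle)-t$$

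have conditional $L^{2k}$ norm at most $b=C\sqrt k$. Expanding the products and applying Hölder's inequality gives

$$|\Phi(y)-yt^{k-1}|\le(|y|+b)(|t|+b)^{k-1}-|y||t|^{k-1},\qquad\Psi(y)\le(|t|+b)^{2k-2}.$$

Note that $kb\le Cr$, because $r\ge2^k$.

Suppose $|t|\ge3kb$. As $|y|\ge|t|$, the first bound is at most $(e^{1/3}-1)|y||t|^{k-1}$. Since $y$ and $t$ have the same sign and $k+\iota$ is even, $y^\iota\Phi(y)\ge t^{k+\iota}/2$.

If $|t|<3kb$, both $t^{k+\iota}$ and $|y^\iota\Phi(y)|$ are at most $C^kr^{k-1}(r+|y|)^{1+\iota}$. This proves (8).

Finally, $\Psi(y)\le C^k(\min\{y^2,L\}^{k-1}+r^{2k-2})$. Together with part 1 of Lemma A.6, this gives (9). ∎

#### A.2.3 Proof of Lemma A.3

Below, each univariate inequality is multiplied by $w_i$ and summed over $i$, as Fact 2.2 permits.

**Case of small $\kappa$.** Suppose $\kappa\le4^k\lambda$. By (4), $\lambda\ell L^k\le4^kn\kappa$, so Lemma A.6 and (5) give $\mathbb EW_k\le3\cdot22^kmr^{2k}$. Since $22r^2\le L$,

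$$y^2\le22r^2+F_k(y)/(22r^2)^{k-1}.$$

Thus every pseudo-expectation satisfies $\widetilde{\mathbb E}Y\le22mr^2+W_k/(22r^2)^{k-1}$. The right side has mean at most $88mr^2$, and Markov's inequality finishes this case.

**Case of large $\kappa$.** Suppose $\kappa>4^k\lambda$. Then $r>2^k$ by (4). Let $\bar\beta=\mathbb E[\beta\mid\theta_1,\dots,\theta_n]$. We claim that with probability at least $3/4$,

$$W_k/L^{k-1}\le Cmr^2,\qquad dW_{k-1+\iota}\le C^km^2r^{2k+2\iota},\qquad\bar\beta\le C^kmr^{2k}.\tag{10}$$

By Markov's inequality, it suffices to check the three expectations.

- By Lemma A.6 and (4), $\mathbb EW_k/L^{k-1}\le C^kn\kappa^2r^{4-4k}=C^k\varepsilon^2nr^4\le C^kr^{4-2k}\,mr^2$. The factor $C^kr^{4-2k}\le C^k4^{-k(k-2)}$ is bounded uniformly in $k$.
- By Lemma A.6 and (5), $d\,\mathbb EW_{k-1+\iota}\le C^kn\ell L^{1+\iota}\le C^km^2r^{4+4\iota}$. This suffices because $k\ge2+\iota$.
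- By Lemma A.8 and $\lambda\le\kappa$, we have $\mathbb E\bar\beta\le Ck^2n\kappa\le C^kmr^{2k}$.

Fix $\theta_1,\dots,\theta_n$ satisfying (10), and a pseudo-expectation with $\widetilde{\mathbb E}Y>0$. Put $a_i=w_iy_i^\iota$ and $z=\|a\|^2$, and define

$$\widetilde{\mathbb E}'f=\frac{\widetilde{\mathbb E}[z^{2\ell-2}f]}{\widetilde{\mathbb E}z^{2\ell-2}}.$$

If $\iota=0$, then $z=m$ modulo the constraints, so the reweighting changes nothing. If $\iota=1$, then $z=Y$ modulo the constraints. In that case $z^j(z-s)^2$ is a sum of squares for every real $s$, so $(\widetilde{\mathbb E}z^{j+1})^2\le\widetilde{\mathbb E}z^j\,\widetilde{\mathbb E}z^{j+2}$. The moments of $z$ up to order $2\ell-1$ are therefore positive, with nondecreasing successive ratios.

The weight $z^{2\ell-2}$ is a square of degree at most $8\ell$. So in both cases $\widetilde{\mathbb E}'$ is a pseudo-expectation of degree $16k\ell$, and $\widetilde{\mathbb E}'Y\ge\widetilde{\mathbb E}Y$. Define $\rho>0$ by $\widetilde{\mathbb E}'Y=m\rho^2$. Then $\widetilde{\mathbb E}'z=m\rho^{2\iota}$.

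It remains to show $\rho\le Cr$. We may assume $\rho\ge C_1r$ for a sufficiently large constant $C_1$. We bound

$$Q=\widetilde{\mathbb E}'\sum_iw_iy_i^\iota\Phi(y_i)$$

from both sides.

*Lower bound.* We have $y^2\le8\chi(y)^2+F_k(y)/L^{k-1}$. By (10), it follows that $\widetilde{\mathbb E}'\sum_iw_i\chi(y_i)^2\ge m\rho^2/9$. Bounding the convex function $x^{(k+\iota)/2}$ below by its tangent at $x=\rho^2/9$ gives

$$\widetilde{\mathbb E}'\sum_iw_i\chi(y_i)^{k+\iota}\ge m(\rho/3)^{k+\iota}.$$

In (8), use $(r+|y|)^{1+\iota}\le2\rho^{\iota-1}(\rho^2+y^2)$ to obtain a polynomial inequality. It yields

$$Q\ge\tfrac12m(\rho/3)^{k+\iota}-C^kmr^{k-1}\rho^{1+\iota}\ge\tfrac14m(\rho/3)^{k+\iota}.\tag{11}$$

The last step holds with $C_1$ independent of $k$, because $k-1\ge k/2$.

*Upper bound.* For every realization of the vectors $g_i^{(j)}$, Cauchy–Schwarz for pseudo-expectations and Lemma A.8 give

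$$\Big(\widetilde{\mathbb E}'\sum_ia_i\phi_i\langle g_i^{(k)},v\rangle\Big)^2\le\widetilde{\mathbb E}'\Big\|\sum_ia_i\phi_ig_i^{(k)}\Big\|^2\le d\,\widetilde{\mathbb E}'\sum_ia_i^2\phi_i^2+\beta m\rho^{2\iota}.$$

Here the $a_i$ have degree at most two, so the identity in Lemma A.8 has degree at most $8k\ell$ after substitution.

Now average over the $g_i^{(j)}$ conditionally on the $\theta_i$. The functional $\widetilde{\mathbb E}'$ and the polynomials $a_i$ stay fixed. By Jensen's inequality and (9),

$$Q^2\le C^kd\big(W_{k-1+\iota}+r^{2k-2}m\rho^{2\iota}\big)+\bar\beta m\rho^{2\iota}\le C^km^2r^{2k}\rho^{2\iota}.$$

The last step uses (10), $d\le mr^2$ and $r\le\rho$. Comparing with (11) gives $\rho^{2k}\le C^kr^{2k}$, so $\rho\le Cr$. ∎

### A.3 The Lower Bound: Proof of Theorem 3.3

Let $h_j$ be the orthonormal Hermite polynomials for $\mathcal N=\mathcal N(0,1)$. Put $\kappa=\varepsilon r^{2k}\ge1$ and $R=r\sqrt k/30$.

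**The univariate construction.** Let $b$ equal $-2R$ with probability $1/(1+2^{2k-1})$, and $R$ otherwise. Then $\mathbb Eb^{2k-1}=0$ and $\mathbb Eb\ge2R/3$. Let $B$ be the law of $b$ plus an independent standard Gaussian. Its Hermite coefficients satisfy

$$\beta_j:=\mathbb E_Bh_j=\mathbb Eb^j/\sqrt{j!},\qquad\beta_j^2\le(r/15)^{2j}k^j/j!,\qquad\beta_{2k-1}=0.$$

Consider the functional $f\mapsto\mathbb E_{\mathcal N}f-\mathbb E_Bf$ on polynomials of degree at most $2k-1$. Its norm with respect to $L^2(\mathcal N)$ is at most $e^{k/2}\max\{1,r/15\}^{2k-2}$.

Gaussian hypercontractivity, $\|f\|_4\le3^{(\deg f)/2}\|f\|_2$, and Hölder's inequality give $\|f\|_2\le3^{2k-1}\|f\|_1$. By Hahn–Banach, the functional therefore equals $f\mapsto\mathbb E_{\mathcal N}[\psi f]$ for a function $\psi$ with

$$\varepsilon\|\psi\|_\infty\le\tfrac13\,\varepsilon\,15^k\max\{1,r/15\}^{2k-2}\le\tfrac13.$$

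The last inequality uses $\varepsilon\le e^{-5k}$ and $\varepsilon r^{2k-2}\le1$.

Let $P_0$ have density $1+\varepsilon\psi/(1-\varepsilon)$ with respect to $\mathcal N$. This function integrates to one and lies in $[1/2,3/2]$, so $P_0$ is sub-gaussian with an absolute constant. By construction, $A=(1-\varepsilon)P_0+\varepsilon B$ matches the first $2k-1$ moments of $\mathcal N$.

The mean of $P_0$ is $-\varepsilon\,\mathbb Eb/(1-\varepsilon)$, which has magnitude at least $\delta/45$. Its variance is $1-O(\varepsilon R^2)=1-O(\delta^2/\varepsilon)$. Let $P_v$ and $B_v$ have laws $P_0$ and $B$ along $v$, with an independent standard Gaussian on $v^\perp$. This proves part 1.

**The low-degree calculation.** Put $\alpha_j=\mathbb E_Ah_j$. It vanishes for $1\le j<2k$. For $j\ge2k$, it equals $\varepsilon\,\mathbb E_{\mathcal N}[\psi h_j]+\varepsilon\beta_j$, and $\beta_j^2\le(r^2/2)^j$. By Parseval's identity, for $0<s\le r^{-2}$,

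$$S(s):=\sum_{j\ge1}\alpha_j^2s^j\le\tfrac29s^{2k}+4\varepsilon^2(r^2s/2)^{2k}\le\kappa^2s^{2k}.$$

Under $\mathcal N(0,I)$, we have $\mathbb E[h_i(\langle v,x\rangle)h_j(\langle v',x\rangle)]=\mathbf 1[i=j]\langle v,v'\rangle^j$. Hence the component of $dH_1/dH_0$ of Hermite degree $t$ has squared norm

$$\mathbb E_{v,v'}\langle v,v'\rangle^t\cdot[x^t](1+S(x))^n\le(t/d)^{t/2}s^{-t}\exp(n\kappa^2s^{2k}).$$

Let $c=300^{-4}$. For $1\le t\le c\ell$, take $s=300\sqrt{t/d}$, which is at most $r^{-2}$. The assumption $n\le N(\ell)$ says that $n\kappa^2\le\ell(d/\ell)^k$. Thus

$$n\kappa^2s^{2k}\le t\,300^{2k}(t/\ell)^{k-1}\le t.$$

The squared norms for $1\le t\le c\ell$ therefore sum to at most $\sum_{t\ge1}(e/300)^t<1/100$. Cauchy–Schwarz proves part 2. ∎

### A.4 Distortion: Proof of Corollary 3.4

Take $k=2$, $\varepsilon=c_1\min\{1,\sqrt{n\ell}/(d\log n)\}$ and $r^2=c_2/\varepsilon$. Choose $c_2$ small, then $c_1$ small in terms of $c_2$, and finally the constant $c$ in the corollary. Then (1) holds, and

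$$3N(\ell)\log^2n=3\max\Big\{\frac\ell{\varepsilon^2},\frac{d^2\varepsilon^2}{c_2^4\,\ell}\Big\}\log^2n\le n.$$

Let $X$ be the Gaussian matrix. By Proposition A.2, with high probability the value of $V$ on its rows is at most $n/16$. Its singular values also lie in $[\sqrt n/2,2\sqrt n]$ with high probability. The algorithm checks the singular values and verifies that $V\le n/8$.

Suppose these checks pass, and let $v$ be a unit vector. By (2), the $m$ largest squared coordinates of $Xv$ sum to at most $n/8$. The others sum to at least $n/8$, and each is at most $n/(8m)$. Hence $\|Xv\|_1\ge\sqrt{mn/8}$, and the distortion is $O(\sqrt{n/m})=O(\varepsilon^{-1/2})$. ∎
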